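# Network Inference from Heterogeneous Consensus Dynamics: Identifiability and Optimal Rates without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a weighted, undirected network on $N$ nodes from $M$ snapshots of consensus processes, each with its own unknown duration and diffusion rates. Zhu, Schaub, Jadbabaie and Segarra showed that such data reveal the Laplacian eigenvectors and the order of the eigenvalues. We prove that, when the processes differ enough from each other, the data also reveal the eigenvalues, and hence the whole Laplacian up to scale. If the longest process has $T$ steps and there are more than $T^2$ distinct eigenvalues, the Laplacian is identifiable exactly when the filters are not all functions of one nonlinear polynomial. If the filters also have no common critical point, our estimator attains the minimax rate $\sqrt{N/M}$ in spectral norm, with no sparsity prior and no minimum eigenvalue gap. A common critical point limits the rate to $M^{-1/4}$ at best.

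## I. Introduction

The interactions in a social, biological or engineered system are often harder to measure than the states that they produce. Network inference aims to reconstruct the former from the latter, and it requires a model that links the two.

Statistical approaches read the graph from conditional independence relations [3]. Graph signal processing offers several other models: (i) signals that are smooth on the graph [4]; (ii) signals generated by filters from a prescribed parametric family [5], [6]; and (iii) stationary signals generated by an unknown filter [7], [8]. In the last case the covariance provides only the eigenvectors. The eigenvalues are then selected by a sparsity-promoting criterion [7], [8], or determined from entries known to vanish [9], [10].

Our starting point is the work of Zhu, Schaub, Jadbabaie and Segarra [1], which extends [2]. In their most general setting [1, Problem 3], every snapshot comes from a different, unknown consensus process. They prove that the Laplacian eigenbasis asymptotically diagonalizes the sample covariance [1, Theorem 3]. They also prove that the resulting diagonal entries are correctly ordered with probability $1-\delta$ once $M$ is at least a multiple of $\tau^{-4}\log(2N/\delta)$ [1, Theorem 4]. Here $\tau<1/(N-1)$ bounds from below the gaps between consecutive filter responses, so this threshold is at least of order $N^4\log N$. They regard the recovery of the Laplacian itself as generally underdetermined, and choose a solution by sparsity.

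*Contributions:* We show that the variation between snapshots, which the sample covariance averages out, determines the missing eigenvalues.

1. Under the hypotheses of [1], we lower the ordering threshold to $2\tau^{-3}\log_2(2/\delta)$, with optimal exponent (Proposition 1). We also give a finite-sample, gap-free form of the eigenvector theorem (Theorem 1).
2. We characterize when the Laplacian and all the filters are identifiable (Theorem 2).
3. Our main result, Theorem 3, recovers the entire Laplacian to any fixed accuracy from $O(N)$ heterogeneous snapshots. If the filters have no common critical point, the error is $O(\sqrt{N/M})$.
4. This rate is optimal even for known filters (Theorem 4), and it fails at a common critical point (Theorem 5).

To our knowledge, no earlier result guarantees recovery of the Laplacian in this model without prior information on its support or sparsity.

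*Paper outline:* Sections II and III set up the problem. Section IV treats the sample covariance, Section V the recovery of the Laplacian, and Section VI the lower bounds. Section VII concludes. Standard tools are stated in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The real polynomials of degree at most $T$ form the space $\mathcal P_T$. For a bivariate polynomial, $\|\cdot\|_\infty$ is the maximum modulus on $[0,1]^2$, and $\partial_1,\partial_2$ are the partial derivatives. For $\delta\in(0,1)$ we write
$$\varepsilon=\sqrt{(N+\log(1/\delta))/M}.$$

## II. Preliminaries

### A. Laplacians and consensus filters

A combinatorial graph Laplacian (CGL) is a symmetric matrix $L$ with nonpositive off-diagonal entries and $L\mathbf 1=0$. We write $L=V\Lambda V^\top$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Repeated eigenvalues are allowed. The scale of $L\ne0$ can be absorbed into the diffusion rates, so we take $\lambda_N=1$ and call $L$ a *unit CGL*.

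A *consensus filter* with $t\ge1$ steps is a polynomial
$$h(x)=\prod_{l=1}^t(1-\alpha_lx),\qquad 0<\alpha_l<1. \tag{1}$$
Equivalently, $h$ has degree $t$, $h(0)=1$, and all its roots are real and exceed $1$. On $[0,1]$ we have $0<h\le1$, $-t\le h'<0$, $h''\ge0$ and $0\le(h^2)''\le4t^2$.

### B. Filter kernels

Let $\mathcal G_t$ be the convex hull of the polynomials $h(x)h(y)$, where $h$ is as in (1) but with rates in $[0,1]$. These sets are compact and increase with $t$. We call their elements *kernels*.

For $\Gamma\in\mathcal G_t$, let $W(\Gamma)$ be the span of $\{\Gamma(\cdot,y):y\in\mathbb R\}$. By interpolation, any $t+1$ distinct values of $y$ give a spanning set. If $\Gamma=\sum_jp_jh_j(x)h_j(y)$ with all $p_j>0$, then $W(\Gamma)=\operatorname{span}\{h_j\}$, because the range of a sum of positive semidefinite matrices is the sum of their ranges. The *degree* of $\Gamma$ is the largest degree in $W(\Gamma)$.

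The *mean filter* and the *slope* of $\Gamma$ are
$$m(x)=\Gamma(x,0),\qquad s(\Gamma)=-\tfrac{d}{dx}\Gamma(x,x)\big|_{x=1}.$$
If the degree is positive, $m$ is strictly decreasing on $[0,1]$. Since $m$ is convex there and $s(\Gamma)=2\sum_jp_jh_j(1)|h_j'(1)|$,
$$s(\Gamma)/2\le -m'(x)\le t\qquad(0\le x\le1). \tag{2}$$

**Definition 1.** A kernel of degree $T\ge1$, with $W=W(\Gamma)$, is

- *primitive* if no real polynomial $\varphi$ of degree at least $2$ satisfies $W\subset\mathbb R[\varphi]$;
- *regular* if the derivatives of the elements of $W$ have no common complex zero;
- *full* if $W=\mathcal P_T$.

Full kernels are regular. Regular kernels are primitive, because a zero of $\varphi'$ is a zero of every $(g\circ\varphi)'$.

## III. Problem formulation

### A. Assumptions

The observation model is that of [1, Problem 3].

**Assumption 1 (Snapshots).** We observe $y_k=h_k(L)\xi_k$ for $k=1,\dots,M$. Here $L$ is a unit CGL, $h_k$ is a deterministic consensus filter with $T_k$ steps, and the $\xi_k\sim\mathrm N(0,\sigma^2I)$ are independent.

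We put $T=\max_kT_k$ and define the degree-$T$ kernel
$$\Gamma_M(x,y)=\frac1M\sum_{k=1}^Mh_k(x)h_k(y).$$
Section IV and Theorem 2 do not use the next two assumptions.

**Assumption 2 (Heterogeneity).** $\Gamma_M$ belongs to an *admissible class* $\mathcal K$, that is, a compact subset of $\mathcal G_T$ whose elements are primitive and have degree $T$ and positive slope.

**Assumption 3 (Spectral spread).** Some $n$ eigenvalues of $L$ are pairwise at least $\Delta>0$ apart. Here $n=T^2+1$. If all kernels in $\mathcal K$ are full, one may instead take $n=T+3$.

The other $N-n$ eigenvalues are unrestricted. The following classes are admissible.

(a) For $\kappa>0$, take all $\Gamma\in\mathcal G_T$ with $s(\Gamma)\ge\kappa$ and $\partial_1\partial_2\Gamma(x,x)\ge\kappa(1+x^2)^{T-1}$ on $\mathbb R$. For $\Gamma_M$, the second condition reads
$$\frac1M\sum_kh_k'(x)^2\ge\kappa(1+x^2)^{T-1}.$$
These kernels have degree $T$. They are regular, since a nonconstant real-rooted polynomial has only real critical points. Every regular kernel of positive slope lies in such a class.

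(b) Fix $a>0$ and a set of durations with maximum $T$ and greatest common divisor $1$. Take the kernels of all mixtures of filters with these durations and rates in $[a,1-a]$, in which each duration has weight at least $a$. They are primitive, because $\deg\varphi$ would divide every duration.

(c) The synthetic experiments of [1] on its Problem 3 draw $T_k$ uniformly from $\{3,4,5\}$ and the rates uniformly from $(0,1)$. The expected kernel is full, since five-step filters span $\mathcal P_5$. A small closed neighborhood of it in $\mathcal G_5$ is an admissible class of full kernels. By Hoeffding's inequality, it contains $\Gamma_M$ except with probability exponentially small in $M$. Our results then apply conditionally on the filters, with $n=8$.

### B. Formal problem statement

**Problem 1.** Estimate $L$ from $\{y_k\}_{k=1}^M$ without knowing $\sigma$, the durations, the rates, $\mathcal K$ or $\Delta$.

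## IV. Spectral information in the sample covariance

Let $S_M=M^{-1}\sum_ky_ky_k^\top$ and $B=V^\top S_MV$. We first sharpen [1, Theorem 4], under the gap hypothesis used in its proof.

**Proposition 1 (Order of the eigenvalues).** *Suppose that $h_k(\lambda_i)-h_k(\lambda_{i+1})\ge\tau>0$ for all $k$ and $i<N$. If $M\ge2\tau^{-3}\log_2(2/\delta)$, then $B_{11}>\dots>B_{NN}$ with probability at least $1-\delta$. The exponent $3$ cannot be lowered.*

*Proof.* Fix $i$, and let $a_k=h_k(\lambda_i)$ and $b_k=h_k(\lambda_{i+1})$. Then
$$D_i:=M(B_{ii}-B_{i+1,i+1})/\sigma^2=\sum_k(a_k^2g_k^2-b_k^2\tilde g_k^2),$$
where the $g_k,\tilde g_k$ are independent standard Gaussians. Since $a_k\ge(N-i)\tau$,
$$(1+\tau a_k^2)(1-\tau b_k^2)\ge1+\tau^2(a_k+b_k)-\tau^2b_k\ge1+(N-i)\tau^3.$$
Using $1+u\ge2^u$ on $[0,1]$, we get
$$\mathbb P(D_i\le0)\le\mathbb Ee^{-\tau D_i/2}=\prod_k\big[(1+\tau a_k^2)(1-\tau b_k^2)\big]^{-1/2}\le(\delta/2)^{N-i}.$$
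These bounds sum to at most $\delta$.

For sharpness, take $N=3$ and $L=(1-2\tau)\Pi+\tau(e_1-e_2)(e_1-e_2)^\top$, with eigenvalues $0,1-2\tau,1$. Use one-step filters, $\lceil\tau M\rceil$ with rate $1/2$ and the others with rate $1-\tau$. The gap hypothesis holds for $\tau\le1/4$. Let $\tau\to0$ with $M\tau\to\infty$ and $M\tau^3\to0$. Then $D_2$ has mean $O(M\tau^2)$ and variance of order $M\tau$. Lyapunov's central limit theorem gives $\mathbb P(D_2\le0)\to1/2$. ∎

Individual eigenvectors are unstable when eigenvalues cluster. The next result shows that this does not affect the reconstruction of $L$. It uses the classical divided-difference formula for matrix functions [14].

**Theorem 1 (Eigenvectors without gaps).** *Fix a nonempty set $\mathcal A\subset\{1,\dots,M\}$. Let $c=M^{-1}\sum_{k\in\mathcal A}h_k^2$ and $s_{\mathcal A}=-c'(1)$. Let $U$ be an orthonormal eigenbasis of $S=M^{-1}\sum_{k\in\mathcal A}y_ky_k^\top$, sorted by decreasing eigenvalue. If $\varepsilon\le1$, then with probability at least $1-\delta$,*
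$$\|U\Lambda U^\top-L\|\le C_0T^2s_{\mathcal A}^{-2}\,\varepsilon,$$
*where $C_0$ is an absolute constant.*

*Proof.* We have $\mathbb ES=\sigma^2c(L)$. Let $E=\|S/\sigma^2-c(L)\|$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^N$ points [16]. Lemma 3 and a union bound therefore give $E\le C\varepsilon$ with probability at least $1-\delta$, for an absolute $C$.

Put $\tilde L=U\Lambda U^\top$. As $c$ is decreasing, Weyl's inequality gives $\|c(\tilde L)-S/\sigma^2\|\le E$. Hence $X=U^\top(c(\tilde L)-c(L))V$ has norm at most $2E$. With $Y=U^\top(\tilde L-L)V$, we have
$$X_{ij}=(c(\lambda_i)-c(\lambda_j))u_i^\top v_j,\qquad Y_{ij}=(\lambda_i-\lambda_j)u_i^\top v_j.$$
Thus $Y_{ij}=\psi(\lambda_i,\lambda_j)X_{ij}$, where $1/\psi(x,y)=\int_0^1c'(y+t(x-y))\,dt$.

On $[0,1]$ we have $-c'\ge s_{\mathcal A}$ and $0\le c''\le4T^2$. So $|\psi|\le1/s_{\mathcal A}$ and $|\partial_2\psi|\le2T^2/s_{\mathcal A}^2$. Now write
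$$\psi(x,y)=\psi(x,0)+\int_0^1\partial_2\psi(x,t)\,\mathbb 1\{t<y\}\,dt.$$
Entrywise multiplication by $a(\lambda_i)b(\lambda_j)$ is multiplication on the left and right by diagonal matrices. Consequently,
$$\|Y\|\le(1/s_{\mathcal A}+2T^2/s_{\mathcal A}^2)\|X\|\le8T^2s_{\mathcal A}^{-2}E,$$
where we used $s_{\mathcal A}\le2T$. ∎

It remains to find $\Lambda$.

## V. Topology inference from heterogeneous consensus processes

The filters are positive on $[0,1]$, so for $i\ne j$,
$$\frac1M\sum_k\mathbb E\,|v_i^\top y_k|\,|v_j^\top y_k|=\frac{2\sigma^2}{\pi}\,\Gamma_M(\lambda_i,\lambda_j).$$
The data thus provide the values of an unknown kernel on an unknown grid. We show that these values determine the grid.

### A. Identifiability

**Lemma 1 (Rigidity).** *Let $\Gamma\in\mathcal G_T$ have degree $T$. Suppose that $\Gamma$ is primitive and $n\ge T^2+1$, or that $\Gamma$ is full and $n\ge T+3$. Let $x_1,\dots,x_n\in[0,1]$ be distinct and let $\mu_1,\dots,\mu_n\in[0,1]$, with $x_1=\mu_1=0$ and $x_2=\mu_2=1$. If $P\in\mathcal G_T$ satisfies $P(\mu_i,\mu_j)=\Gamma(x_i,x_j)$ for all $i,j$, then $\mu_i=x_i$ for all $i$ and $P=\Gamma$.*

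*Proof.* We have $P(\mu_i,0)=m(x_i)$, where $m$ is strictly decreasing and $P(\cdot,0)$ is nonincreasing. So the $\mu_i$ are distinct and ordered like the $x_i$.

The polynomials $\Gamma(\cdot,x_j)$ span $W=W(\Gamma)$. Hence, for each $e\in W$, there is $\tilde e\in\mathcal P_T$ with $\tilde e(\mu_i)=e(x_i)$ for all $i$. It is unique because $n>T$, and $\tilde m=P(\cdot,0)$. It suffices to show that $\mu_i=x_i$, since $P=\Gamma$ then follows by interpolation.

*Full case.* Let $d_{ij}=(x_i-x_j)/(\mu_i-\mu_j)>0$. For a set $J$ of $T$ indices, take $e(x)=\prod_{j\in J}(x-x_j)$. Then $\tilde e(y)$ is a multiple of $\prod_{j\in J}(y-\mu_j)$, so $\prod_{j\in J}d_{ij}$ is the same for all $i\notin J$.

Fix $i\ne i'$. There are at least $T+1$ positive ratios $d_{ij}/d_{i'j}$ with $j\notin\{i,i'\}$, and any $T$ of them have product $1$. They therefore all equal $1$. By symmetry of $d_{ij}$, every $d_{ij}$ equals $d_{12}=1$, and so $\mu_i=x_i$.

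*Primitive case.* By Lemma 4, $W$ generates the field $\mathbb R(x)$. Choose $f\in W$ of degree $T$. The finite separable extension $\mathbb R(x)/\mathbb R(f)$ has finitely many intermediate fields. Each one other than $\mathbb R(x)$ meets $W$ in a proper subspace. So some nonconstant $g\in W$ lies in none of those, and $x=Q(f(x),g(x))$ for a real rational function $Q$. We use the following claim twice.

> Let $F,G\in\mathcal P_T$ with $F$ nonconstant. If $f(x)-F(y)$ and $g(x)-G(y)$ have a common irreducible factor $D\in\mathbb C[x,y]$, then $r=Q(F,G)$ is a real polynomial of degree one, $F=f\circ r$, $G=g\circ r$, and $D$ is proportional to $x-r(y)$.

Indeed, $D$ involves both variables, as $f$ and $F$ are nonconstant. So $x$ and $y$ are each transcendental in the function field of the curve $D=0$. In that field, $x=Q(f(x),g(x))=r(y)$. It follows that $f\circ r=F$ and $g\circ r=G$ identically. A finite pole of $r$ would be a pole of $F$, so $r$ is a polynomial. Its degree is one, because $T\deg r=\deg F\in[1,T]$. Finally $D$ divides $x-r(y)$, which proves the claim.

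The polynomial $\tilde f$ is nonconstant, since $f$ takes no value $n$ times. The polynomials $f(x)-\tilde f(y)$ and $g(x)-\tilde g(y)$ have degree at most $T$ and share the $n>T^2$ zeros $(x_i,\mu_i)$. By Lemma 5 they have a common factor. The claim gives an affine $r$ with $\tilde f=f\circ r$ and $\tilde g=g\circ r$.

Next apply the claim with $F=f$ and $G=g$. It shows that $x-y$ is the only common irreducible factor of $f(x)-f(y)$ and $g(x)-g(y)$. The quotients
$$\frac{f(x)-f(y)}{x-y},\qquad\frac{g(x)-g(y)}{x-y}$$
are therefore coprime, since the first restricts to $f'\not\equiv0$ on the diagonal. They have at most $(T-1)^2$ common zeros. Each index with $r(\mu_i)\ne x_i$ gives a different such zero, namely $(x_i,r(\mu_i))$. Thus $r(\mu_i)=x_i$ for at least $n-(T-1)^2\ge2T\ge T+1$ indices, and interpolation gives $\tilde m=m\circ r$.

Since $\tilde m$ is monotone on $[0,1]$, $m$ is monotone on $r([0,1])$. This interval shares at least two points with $[0,1]$, so $m$ is strictly decreasing on their union. The identities $m(r(\mu_i))=m(x_i)$ now give $r(\mu_i)=x_i$ for every $i$. As $r$ fixes $0$ and $1$, it is the identity. ∎

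An *explanation* of the data is a unit CGL, an input power and $M$ consensus filters with at most $T$ steps that produce the true joint law of the snapshots.

**Theorem 2 (Identifiability).** *Suppose that $L$ has more than $T^2$ distinct eigenvalues.*

1. *If $\Gamma_M$ is primitive, then $(L,\sigma^2,h_1,\dots,h_M)$ is the only explanation. If $\Gamma_M$ is full, $T+3$ distinct eigenvalues also suffice.*
2. *If $\Gamma_M$ is not primitive, there is an explanation with a different unit CGL, in which every duration is divided by the same integer $d\ge2$.*

*Proof.* 1) Let $(\bar L,\bar\sigma^2,\{\bar h_k\})$ be an explanation, so that $\sigma^2h_k(L)^2=\bar\sigma^2\bar h_k(\bar L)^2$. Comparing largest eigenvalues gives $\sigma^2=\bar\sigma^2$, and taking positive square roots gives $h_k(L)=\bar h_k(\bar L)$.

The filters are strictly decreasing, so $\bar L$ is an increasing function of $L$. Thus $\bar L=V\operatorname{diag}(\mu)V^\top$, with $\mu_1=0$, $\mu_N=1$ and $\bar h_k(\mu_i)=h_k(\lambda_i)$. Apply Lemma 1 to the distinct eigenvalues, with $P$ the kernel of the $\bar h_k$. It gives $\bar L=L$, and then $\bar h_k=h_k$ by interpolation.

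2) Write $h_k=g_k\circ\varphi$ with $d=\deg\varphi\ge2$. If $\rho$ is a root of $h_1$, then $\varphi-\varphi(\rho)$ divides $h_1$. It is therefore proportional to a product $q$ of $d$ of the factors $1-\alpha x$ of $h_1$. After an affine change of $\varphi$, we may assume that $\varphi=1-q$.

Each matrix $I-\alpha L$ is entrywise nonnegative, because $L_{ii}\le1$, and has unit row sums. Hence $\varphi(L)=I-q(L)$ is a CGL. Moreover, $\varphi(0)=0$ and $\varphi$ maps $(-\infty,1]$ increasingly onto $(-\infty,\varphi(1)]$. So $\bar L=\varphi(L)/\varphi(1)$ is a unit CGL. It differs from $L$, since $\varphi(x)-\varphi(1)x$ has at most $d\le T$ roots.

If $w$ is a complex root of $g_k$, then every solution of $\varphi(x)=w$ is a root of $h_k$ and lies in $(1,\infty)$. Therefore $w$ is real and $w>\varphi(1)$. Thus $\bar h_k(y)=g_k(\varphi(1)y)$ is a consensus filter with $T_k/d$ steps, and $\bar h_k(\bar L)=h_k(L)$. ∎

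In the primitive case, the law of the data therefore also determines every duration and, up to their order within a process, all the diffusion rates.

**Remark 1 (Related work [11]–[13]).** Natali and Leus [11] study unknown polynomials sampled at common unknown points. They work with at least as many polynomials as coefficients, identify the affine ambiguity, and propose subspace fitting. This corresponds to the full case of Lemma 1, which is classical in another form: it underlies the recovery of the evaluation points of a Reed–Solomon code [12]. The primitive case can hold with only two distinct filters, whatever the value of $T$. Variation in second-order statistics is also used in blind source separation [13], where it identifies a mixing matrix.

### B. Stability

Fix an admissible class $\mathcal K$, the integer $n$ of Assumption 3, and $\Delta'>0$. Let $\mathcal Z$ be the compact set of tuples $(\Gamma,x,P,\mu)\in\mathcal K\times[0,1]^n\times\mathcal G_T\times[0,1]^n$ such that $x_1=\mu_1=0$, $x_2=\mu_2=1$, and the $x_i$ are pairwise at least $\Delta'$ apart. On $\mathcal Z$, define
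$$\mathrm{res}=\max_{i,j}|P(\mu_i,\mu_j)-\Gamma(x_i,x_j)|,\qquad\mathrm{err}=\|\mu-x\|+\|P-\Gamma\|_\infty.$$
Let $\omega(\eta)$ be the largest value of $\mathrm{err}$ subject to $\mathrm{res}\le\eta$.

**Lemma 2 (Stability).**

1. *$\omega(\eta)\to0$ as $\eta\to0$.*
2. *If $T\ge2$, there is $\rho_*>0$ such that $\mathrm{res}\ge\rho_*$ whenever $P\in\mathcal G_{T-1}$.*
3. *If every kernel in $\mathcal K$ is regular, then $\omega(\eta)\le C\eta$ for some $C=C(\mathcal K,\Delta')$.*

*Proof.* By Lemma 1, $\mathrm{res}=0$ implies $\mathrm{err}=0$, and in particular that $P$ has degree $T$. Parts 1 and 2 follow by compactness.

Suppose that part 3 fails. Then $\mathrm{res}/\mathrm{err}\to0$ along some sequence in $\mathcal Z$. Since $\mathrm{err}$ is bounded, $\mathrm{res}\to0$, and so $\mathrm{err}\to0$. Pass to a subsequence on which the kernels and grids converge, to $\Gamma\in\mathcal K$ and $x$, and on which
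$$(\mu-x)/\mathrm{err}\to u,\qquad(P-\Gamma)/\mathrm{err}\to D.$$
Then $\|u\|+\|D\|_\infty=1$ and $u_1=u_2=0$. A first-order expansion gives
$$D(x_i,x_j)+u_i\,\partial_1\Gamma(x_i,x_j)+u_j\,\partial_2\Gamma(x_i,x_j)=0. \tag{3}$$
For fixed $j$, the first and third terms are values at $x_i$ of polynomials in $\mathcal P_T$. The $\Gamma(\cdot,x_j)$ span $W=W(\Gamma)$. So for each $f\in W$ there is $q_f\in\mathcal P_T$ with
$$u_if'(x_i)=q_f(x_i)\quad\text{for all }i. \tag{4}$$
We show that $u_i=\ell(x_i)$ for some $\ell\in\mathcal P_1$.

Suppose first that $n=T^2+1$. Choose $f\in W$ of degree $T$. By regularity, for each zero $z$ of $f'$, the condition $g'(z)=0$ defines a proper subspace of $W$. Hence some $g\in W$ has $g'$ coprime to $f'$. By (4), the polynomial $f'q_g-g'q_f$ has $n\ge2T$ zeros. Its degree is at most $2T-1$, so it vanishes. Coprimality gives $q_f=\ell f'$ and $q_g=\ell g'$ with $\ell\in\mathcal P_1$. Since $f'$ and $g'$ never vanish together, (4) yields $u_i=\ell(x_i)$.

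Suppose instead that $\Gamma$ is full and $n=T+3$. Taking $f(x)=x$ in (4) gives $u_i=\ell(x_i)$ with $\ell\in\mathcal P_T$. If $d=\deg\ell\ge2$, take $f(x)=x^{T+2-d}$. Then $\ell f'-q_f$ has degree $T+1$ and $n$ zeros, which is impossible.

In both cases, $u_1=u_2=0$ forces $\ell=0$, so $u=0$. Then (3) and interpolation give $D=0$, a contradiction. ∎

### C. Solution to Problem 1: Fit the filter kernel

Algorithm 1 projects each half of the data onto eigenvectors computed from the other half. It then fits a kernel at a few indices, chosen by the farthest-point rule of [15].

---

**Algorithm 1: KernelFit**

**Input:** snapshots $\{y_k\}$, confidence parameter $\delta$, and any bound $T_{\max}\ge T$ (under Assumption 3, $T_{\max}=N$ is valid).

1. Split the indices into $\mathcal A_0$ and $\mathcal A_1$ by independent fair coins. Compute the sorted eigenbases $U^{(0)}$ and $U^{(1)}$ as in Theorem 1.
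2. For $k\in\mathcal A_b$, put $z_{ki}=|y_k^\top u_i^{(1-b)}|$. Set $H_{ii}=\frac1M\sum_kz_{ki}^2$, and $H_{ij}=\frac{\pi}{2M}\sum_kz_{ki}z_{kj}$ for $i\ne j$. Let $G=H/H_{11}$.
3. Start with the list $J=(1,N)$. Repeatedly append an index $i\notin J$ that maximizes $\min_{j\in J}|G_{i1}-G_{j1}|$, until $|J|=\min(N,T_{\max}^2+3)$.
4. For $t=1,2,\dots$, compute
$$\rho_t=\min_{P,\mu}\ \max_{i,j\in J}|G_{ij}-P(\mu_i,\mu_j)|$$
over $P\in\mathcal G_t$ and $\mu\in[0,1]^J$ with $\mu_1=0$ and $\mu_N=1$. Stop when $\rho_t\le\sqrt\varepsilon$ or $t=T_{\max}$. Call this value $\hat T$, and let $\hat P$ be a minimizing kernel.
5. For each $i\le N$, let $\hat\lambda_i$ minimize $|\hat P(x,0)-G_{i1}|$ over $x\in[0,1]$.
6. **Return** a CGL $\hat L$ nearest in spectral norm to $U^{(0)}\operatorname{diag}(\hat\lambda)U^{(0)\top}$.

---

Step 4 is nonconvex. By Carathéodory's theorem, however, its number of variables is bounded in terms of $T_{\max}$ alone.

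**Theorem 3 (Recovery of the Laplacian).** *Let Assumptions 1–3 hold. There are $\varepsilon_0>0$ and a function $\Omega$ with $\Omega(\varepsilon)\to0$ as $\varepsilon\to0$, both depending only on $\mathcal K$ and $\Delta$, such that the following holds. If $\varepsilon\le\varepsilon_0$, then with probability at least $1-\delta$, Algorithm 1 gives $\hat T=T$ and $\|\hat L-L\|\le\Omega(\varepsilon)$.*

*If every kernel in $\mathcal K$ is regular, then on the same event*
$$\|\hat L-L\|\le C(\mathcal K,\Delta)\sqrt{\frac{N+\log(1/\delta)}{M}}. \tag{5}$$

*Proof.* Write $\Gamma=\Gamma_M$, let $m$ be its mean filter, and let $s>0$ be the smallest slope in $\mathcal K$. The constants $C_1,C_2,C_3$ below depend only on $T$ and $s$. We decrease $\varepsilon_0$ finitely many times. Replacing $\delta$ by $\delta/8$ at most doubles $\varepsilon$.

*Step 1: Eigenvectors.* The slope $s_{\mathcal A_b}$ is a sum of independent terms in $[0,2T/M]$, with total mean at least $s/2$. By Hoeffding's inequality,
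$$\mathbb P(s_{\mathcal A_b}<s/4)\le\exp(-Ms^2/(32T^2))\le\delta/8.$$
Apply Theorem 1 conditionally on the coins. With probability at least $1-\delta/2$,
$$\|U^{(b)}\Lambda U^{(b)\top}-L\|\le\zeta:=C_1\varepsilon\qquad(b=0,1). \tag{6}$$

*Step 2: Kernel values.* Fix $b$. Condition on the coins and on the snapshots in $\mathcal A_{1-b}$, and suppose that (6) holds for $U^{(1-b)}$. Its columns $u_i$ satisfy $\|(L-\lambda_iI)u_i\|\le\zeta$. Since $h_k$ is $T$-Lipschitz on $[0,1]$, the spectral theorem gives
$$\|h_k(L)u_i-h_k(\lambda_i)u_i\|\le T\zeta.$$
For $k\in\mathcal A_b$, the variables $u_i^\top y_k/\sigma$ and $h_k(\lambda_i)u_i^\top\xi_k/\sigma$ therefore differ by at most $T\zeta$ in $L^2$, and both have $L^2$ norm at most $1$. The variables $u_i^\top\xi_k/\sigma$ are independent standard Gaussians. By Cauchy–Schwarz,
$$\big|\mathbb E[z_{ki}z_{kj}]/\sigma^2-\theta_{ij}h_k(\lambda_i)h_k(\lambda_j)\big|\le2T\zeta,$$
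where $\theta_{ii}=1$ and $\theta_{ij}=2/\pi$ for $i\ne j$.

Apply Lemma 3 to the sum over $k\in\mathcal A_b$, with a union bound over the $N^2$ entries and total failure probability $\delta/8$. Adding the two halves gives $|H_{ij}/\sigma^2-\Gamma(\lambda_i,\lambda_j)|\le C_2\varepsilon$. Now $\Gamma(0,0)=1$, and $0\le\Gamma\le1$ on $[0,1]^2$. So, with probability at least $1-\delta$, we have both (6) and
$$\max_{i,j}|G_{ij}-\Gamma(\lambda_i,\lambda_j)|\le\eta:=C_3\varepsilon. \tag{7}$$
The rest of the proof takes place on this event. In particular, $|G_{i1}-m(\lambda_i)|\le\eta$.

*Step 3: Selected indices.* We may assume that $\eta\le s\Delta/32$. By (2) and Assumption 3, some $n$ of the numbers $G_{i1}$ are pairwise at least $s\Delta/4$ apart. Any set of fewer than $n$ numbers is at distance at least $s\Delta/8$ from one of them. Also $|G_{11}-G_{N1}|\ge s\Delta/4$.

Hence the first $n$ indices of $J$ have values $G_{i1}$ pairwise at least $s\Delta/8$ apart. By (2) and (7), their eigenvalues are pairwise at least $\Delta'=s\Delta/(16T)$ apart. We apply Lemma 2 to these $n$ eigenvalues, of which the first two are $0$ and $1$.

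*Step 4: The fit.* For $t\le T$, a minimizer in line 4 of the algorithm, restricted to these indices, has $\mathrm{res}\le\rho_t+\eta$. For $t<T$, Lemma 2 gives $\rho_t\ge\rho_*-\eta>\sqrt\varepsilon$. For $t=T$, the true kernel and eigenvalues are feasible, so $\rho_T\le\eta\le\sqrt\varepsilon$. Therefore $\hat T=T$ and $\|\hat P-\Gamma\|_\infty\le\omega(2\eta)$.

*Step 5: All eigenvalues.* Comparing $\hat\lambda_i$ with the candidate $\lambda_i$ gives $|\hat P(\hat\lambda_i,0)-G_{i1}|\le\omega(2\eta)+\eta$. Hence $|m(\hat\lambda_i)-m(\lambda_i)|\le2(\omega(2\eta)+\eta)$, and by (2),
$$\max_i|\hat\lambda_i-\lambda_i|\le4(\omega(2\eta)+\eta)/s.$$
Passing to a nearest CGL at most doubles the distance to $L$. Together with (6), this gives
$$\|\hat L-L\|\le\Omega(\varepsilon):=2\zeta+8(\omega(2\eta)+\eta)/s.$$
Parts 1 and 3 of Lemma 2 complete the proof. ∎

The constants do not depend on $N$, the number of edges or the smallest eigenvalue gap. In the regular case, if every edge has weight at least $w$, then thresholding the estimated weights at $w/2$ recovers the edge set exactly from $O(w^{-2}(N+\log(1/\delta)))$ snapshots.

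## VI. Fundamental limits

### A. Optimality of the rate

The next result shows that not knowing the filters costs only a constant factor in (5). It adapts the usual rank-one packing argument from principal component analysis (see, e.g., [20]) to CGLs.

**Theorem 4 (Minimax lower bound).** *Fix $\sigma$ and any consensus filters with at most $T$ steps, all known to the estimator. Let $\Delta\le1/(2n)$ and $M\ge N\ge\max(300,4n)$. For every estimator $\hat L$, there is a unit CGL $L$ satisfying Assumption 3 such that*
$$\mathbb P\Big(\|\hat L-L\|\ge\frac1{200T}\sqrt{N/M}\Big)\ge\frac12.$$

*Proof.* Let $a_j=(e_{2j-1}-e_{2j})/\sqrt2$ and
$$L_0=\frac12\Pi+\sum_{j=1}^{n-1}\frac{j}{2(n-1)}a_ja_j^\top.$$
This is a unit CGL. Its eigenvalues $0$ and $\frac12+\frac{j}{2(n-1)}$ satisfy Assumption 3.

Put $q=\lfloor N/2\rfloor-n+1\ge N/4$ and $\gamma=\sqrt{N/M}/(80T)\le1/4$. For $v\in\{\pm1\}^q$, let $w$ equal $(v,-v)/\sqrt{2q}$ on $2q$ fixed coordinates not used by the $a_j$, and zero elsewhere. Define $L_w=L_0+\gamma ww^\top$. Its off-diagonal entries are at most $-1/(2N)+\gamma/(2q)\le0$, and the perturbation only moves one eigenvalue from $1/2$ to $1/2+\gamma$. So $L_w$ is also a unit CGL satisfying Assumption 3.

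By Hoeffding's inequality, two independent uniform choices have $|w^\top w'|>1/2$ with probability at most $2e^{-q/8}$. Hence there are $K=\lfloor e^{q/16}\rfloor$ choices with $|w^\top w'|\le1/2$ for all distinct pairs. They satisfy $\|L_w-L_{w'}\|\ge\sqrt3\gamma/2$, and $\log K\ge N/100$.

On $[1/2,3/4]$ we have $|(\log h_k)'|\le4T$. Thus $b_k=2\log\big(h_k(\tfrac12)/h_k(\tfrac12+\gamma)\big)$ lies in $[0,8T\gamma]$. The Kullback–Leibler divergence of the law under $L_w$ from the law under $L_0$ is
$$\frac12\sum_k(e^{-b_k}-1+b_k)\le16MT^2\gamma^2=N/400.$$
By Lemma 6, every test among the $K$ hypotheses errs with probability at least $1/2$ under one of them. An estimate with error below $\sqrt3\gamma/4$ identifies the hypothesis, and $\sqrt3/320>1/200$. ∎

### B. Necessity of regularity

The filters $(1-\alpha x)^2$ and $(1-\alpha x)^3$ have a kernel that is primitive but not regular. Theorem 3 still recovers $L$ in such cases, but the rate (5) is unattainable.

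**Theorem 5 (Common critical points).** *Let consensus filters $f_1,\dots,f_p$ be used cyclically, with $p\mid M$. Suppose that their kernel has degree $T$ and is primitive but not regular. Let $L$ be a unit CGL with negative off-diagonal entries and more than $T^2$ distinct eigenvalues.*

*Then there are an admissible class $\mathcal K$ and constants $\Delta,c_1>0$ with the following property. For all large $M$, this model and a second one with the same durations satisfy Assumptions 1–3, and every estimator has error at least $c_1M^{-1/4}$ with probability at least $1/4$ under one of the two.*

*Proof.* Let $z$ be a common zero of the $f_j'$. Then $T\ge2$. Also $z$ is real and $z>1$, because it lies in the convex hull of the roots of $f_1$. For small $\beta>0$, define
$$F_j(x)=f_j(x)-\beta\frac{f_j'(x)}{x-z},\qquad\psi(x)=x+\frac{\beta}{x-z}.$$
Each $F_j$ is a polynomial with the same leading term as $f_j$. A nonreal root $x$ of $F_j$ would satisfy $x-z=\beta\sum_\rho(x-\rho)^{-1}$, where $\rho$ runs over the roots of $f_j$ with multiplicity. The two sides have imaginary parts of opposite signs, so $F_j$ is real-rooted. By Taylor's formula, $F_j(\psi(x))=f_j(x)+O(\beta^2)$ uniformly on $[0,1]$.

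Let $\ell$ be the affine map that agrees with $\psi$ at $0$ and $1$. Put
$$\chi=\ell^{-1}\circ\psi,\qquad L_\beta=\chi(L),\qquad f_{j,\beta}=(F_j\circ\ell)/F_j(\psi(0)).$$
For small $\beta$, $\chi$ is an increasing bijection of $[0,1]$. By continuity of entries and roots, $L_\beta$ is a unit CGL and each $f_{j,\beta}$ is a consensus filter. Moreover,
$$f_{j,\beta}(L_\beta)=f_j(L)+O(\beta^2). \tag{8}$$
With $u(x)=1/(x-z)$, we have
$$\chi(x)-x=\beta\,[u(x)-(1-x)u(0)-xu(1)]+O(\beta^2).$$
The function $u$ is strictly concave on $[0,1]$, and $L$ has an eigenvalue in $(0,1)$. Hence $\|L_\beta-L\|\ge c_2\beta$ for some $c_2>0$.

The perturbed kernels are primitive for small $\beta$. Otherwise, as in the proof of Theorem 2, along a sequence $\beta\to0$ all $f_{j,\beta}$ lie in $\mathbb R[q_\beta]$, where $q_\beta$ is a product of $d\ge2$ factors $1-\alpha x$ of $f_{1,\beta}$. Along a subsequence, $d$ is fixed and $q_\beta$ converges to a polynomial $q$ of degree $d$. The powers of $q$ are linearly independent, so in the limit every $f_j$ lies in $\mathbb R[q]$, a contradiction.

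For small $\beta_0$, the kernels with $0\le\beta\le\beta_0$ thus form an admissible class, and the $L_\beta$ satisfy Assumption 3 with a common $\Delta$. Each $f_j(L)$ is positive definite, so (8) shows that the two laws have Kullback–Leibler divergence $O(M\beta^4)$. Take $\beta$ to be a small multiple of $M^{-1/4}$, so that this is at most $1/2$, and apply Lemma 6. ∎

### C. The number of distinct eigenvalues

**Proposition 2.** *Suppose that $L$ has negative off-diagonal entries and $d+1$ distinct eigenvalues, where $2\le d\le T$. If each filter has $T$ distinct rates, then there is an explanation with a different unit CGL.*

*Proof.* Let $\nu_1<\dots<\nu_d=1$ be the distinct nonzero eigenvalues. The Jacobian of $(\log h_k(\nu_i))_{i\le d}$ with respect to the rates has entries $-1/(\nu_i^{-1}-\alpha_l)$. This is a Cauchy matrix, so it has rank $d$. By the implicit function theorem, a small change in $\nu_1$ can be offset by changing the rates of each filter, leaving every $h_k(L)$ unchanged. The perturbed Laplacian is still a unit CGL. ∎

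Such filters can have a full kernel. For $T\ge2$, the count $T+3$ in the full case is therefore within one of the best possible.

## VII. Conclusions

For a Laplacian with a sufficiently spread spectrum, the filters place the problem in one of three regimes. If they are all functions of one nonlinear polynomial, the network is not identifiable without further prior information. If they are not, but share a critical point, the network can be recovered from $O(N)$ snapshots, at a worst-case rate no better than $M^{-1/4}$. Otherwise it can be recovered at the rate $\sqrt{N/M}$, as if the filters were known.

Several questions remain open: (i) explicit values for the constants in Lemma 2, which we obtained by compactness; (ii) the number of distinct eigenvalues needed in the primitive case, which lies between $T+2$ and $T^2+1$ for $T\ge2$; (iii) the exact rate at a common critical point; and (iv) the practical performance of Algorithm 1, which we have not tested numerically.

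## Appendix: Standard tools

**Lemma 3 (Bernstein's inequality [16, Ch. 2]).** *Let $(X_k,Y_k)$ be at most $M$ independent pairs of centered Gaussian variables with variances at most $1$. There is an absolute $c_0>0$ such that, for all $u>0$,*
$$\mathbb P\Big(\Big|\frac1M\sum_k\big(|X_kY_k|-\mathbb E|X_kY_k|\big)\Big|>u\Big)\le2e^{-c_0M\min(u^2,u)}.$$

**Lemma 4 (Lüroth's theorem, polynomial form [17, Ch. 1]).** *A field between $\mathbb R$ and $\mathbb R(x)$ that contains a nonconstant polynomial equals $\mathbb R(\varphi)$ for some polynomial $\varphi$. The polynomials in this field are exactly the elements of $\mathbb R[\varphi]$.*

**Lemma 5 (Bézout's theorem [18]).** *Coprime polynomials in $\mathbb C[x,y]$ of total degrees $d_1$ and $d_2$ have at most $d_1d_2$ common zeros.*

**Lemma 6 (Fano and Pinsker bounds [19, Ch. 2]).** *If $K\ge2$ laws each have Kullback–Leibler divergence at most $D$ from a common law, then every test among them errs with probability at least $1-(D+\log2)/\log K$ under one of them. If two laws have divergence at most $1/2$, then every test between them errs with probability at least $1/4$ under one of them.*
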